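# A bound on the number of refractions for Fermat's minimum time problem

Claude

*Autonomous unpublished manuscript*

We prove that a time-optimal ray in a piecewise real-analytic isotropic medium is a finite concatenation of real-analytic arcs, and that the number of arcs is bounded on every compact set. The dimension is arbitrary. The refractive index may jump, and the medium may have edges, corners, obstacles and fast layers of lower dimension. We assume that the pieces are locally polyhedral in analytic coordinates, and that the index of each piece is positive and analytic up to its boundary. Nothing is assumed about the way the ray meets the interfaces. It follows that every optimal ray has a piecewise analytic adjoint vector whose jumps obey Snell's law, and that the minimum time function is subanalytic if the medium is connected and its closed balls are compact. Isotropy cannot be dropped: we give two polynomial Riemannian metrics, on complementary half-spaces of $\mathbb R^3$, for which the only optimal ray between two points is refracted infinitely often.

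## 1 Introduction

Solving an optimal control problem usually takes two ingredients. The Pontryagin Maximum Principle [1] describes the arcs of an optimal trajectory and the way they fit together, and a structure theorem limits the number of arcs. The second ingredient does not follow from analyticity of the data, as Fuller's example [2] shows. When it is available in uniform form, as in Sussmann's bang-bang theorem [3], the problem becomes finite-dimensional and the theory of subanalytic sets can be applied.

For refraction, where the dynamical law is discontinuous, Sussmann [4] obtained the first ingredient from a maximum principle for systems of flows. His derivation of Snell's law starts from the elementary fact that an optimal path between two homogeneous half-planes consists of two segments. For curved interfaces and variable speeds, a ray can graze an interface, slide along it, wind around an edge, or pass through a point where two indices coincide. The hybrid maximum principles of [5, 6] therefore assume that the optimal trajectory has finitely many switchings.

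Finiteness is known in special cases. Mitchell and Papadimitriou [7] treated piecewise constant indices on planar polygonal subdivisions, and Bridson treated complexes of cells of constant curvature (cf. [8], Chap. I.7). The closest result is that of Albrecht and Berg [9], who showed that the switching points of a geodesic in Euclidean space cannot accumulate on a smooth analytic obstacle. Yang [10] studied one or two such obstacles in $\mathbb R^3$. For $C^\infty$ obstacles accumulation does occur [11]. As for the value function, Tamm [12] proved that the distance of a complete analytic Riemannian manifold is subanalytic. Hardt [13] raised the same question for the inner distance of a subanalytic set, and Kurdyka and Orro [14] proved that this distance has subanalytic approximations.

Our purpose is to prove a uniform structure theorem for Fermat's problem in every dimension, for isotropic media whose pieces are locally polyhedral in analytic coordinates (Theorem 1). It gives a positive answer to Hardt's question for compact connected sets of this kind. To our knowledge, the uniform bound and the subanalyticity are new, in general dimension, even for analytic Riemannian manifolds with boundary. The bound is not effective. The theorem does not cover mutually tangent interfaces, or speeds that vanish as in the reflected brachistochrone of [4].

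The bound is false for extremals (§7), so the proof has to use optimality. We fix one instant and follow the ray through all time scales around it, comparing it with an analytic arc. A monotonicity formula shows that the difference is nearly self-similar over long ranges of scales. Each nontrivial self-similar profile makes at least one piece of the medium unavailable at all finer amplitudes, and this allows an induction on the number of available pieces. The formula is of the kind introduced by Weiss [15], and the counting of exceptional scales is in the spirit of Cheeger and Naber [16]. The use of Noetherianity to obtain uniform bounds goes back, in control theory, at least to [3].

## 2 Preliminaries on orthants, rays, and analytic families

*Notation.* "Analytic" means "real-analytic." We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. If $\sigma\subseteq\{1,\dots,m\}$, then $\mathbb R^\sigma$ is the span of the $e_j$, $j\in\sigma$. Sequences are indexed by $k$, which is usually omitted, and $C$ denotes constants independent of $k$.

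*Orthant problems.* The following is our local model of a medium.

**Definition 1.** An *orthant problem* consists of an open ball $B$ about $0$ in $\mathbb R^m$, an analytic field $g$ of symmetric bilinear forms on $B$, and a finite nonempty set $\mathcal I$ of *phases* $i=(\sigma_i,V_i)$. Here $\sigma_i\subseteq\{1,\dots,m\}$, the function $V_i$ is analytic on $B$, and

- (O1) $g(x)$ is positive definite on $\mathbb R^{\sigma_i}$ for all $x\in B$, $i\in\mathcal I$;
- (O2) if $i\in\mathcal I$ and $\sigma'\subseteq\sigma_i$, then the *face* $(\sigma',V_i)$ belongs to $\mathcal I$. $\diamond$

Put $O_i=\mathbb R^{\sigma_i}\cap\mathbb R^m_+$, $O=\bigcup_iO_i$, and $V(x)=\min\{V_i(x):x\in O_i\}$. The *action* of an $H^1$ curve $q$ in $O\cap B$ is

$$\int\Big(\tfrac12 g(q)(\dot q,\dot q)+V(q)\Big)\,dt. \tag{1}$$

Notice that $\dot q\in\mathbb R^{\sigma_i}$ almost everywhere on the set where $q\in O_i$. For a smooth curve $\gamma$, let

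$$F_j[\gamma]=\frac{d}{dt}\,g(\gamma)(\dot\gamma,e_j)-\tfrac12\,\partial_jg(\gamma)(\dot\gamma,\dot\gamma),\qquad j=1,\dots,m. \tag{2}$$

An *$i$-extremal* is a curve $\gamma$ in $\mathbb R^{\sigma_i}\cap B$ with $F_j[\gamma]=\partial_jV_i(\gamma)$ for $j\in\sigma_i$. It is not required to stay in $O_i$.

*Rays.* Fix a speed bound $v>0$.

**Definition 2.** A *ray* is a curve $q:[0,T]\to O\cap B$ with $|\dot q|\le v$ that minimizes (1) for its endpoints and duration. A time $t\in\,]0,T[$ is *regular* if there is a phase $i$ such that, near $t$, the curve $q$ is an $i$-extremal, $q_j>0$ for all $j\in\sigma_i$, and $V(q)=V_i(q)$. The other times in $]0,T[$ are *switching times*. $\diamond$

By analytic continuation, a single phase serves on each interval of regular times. Subarcs and time reversals of rays are rays.

*Projections.* Write $\langle u,w\rangle=g(0)(u,w)$, and $\|u\|^2=\langle u,u\rangle$ when $u$ lies in some $\mathbb R^{\sigma_i}$. If $\sigma$ is the index set of a phase, $\Pi_\sigma$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathbb R^\sigma$. We fix $v_1$ so large that $v_1\ge 1+(v+1)\max(1,|\Pi_\sigma|)$ for all such $\sigma$.

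*Analytic families.* The next lemma is standard (cf. [17]).

**Lemma 1.** *Let $Z$ be a compact subset of a Euclidean space, and let $\varphi(t,z)=\sum_h\varphi_h(z)t^h$ be analytic near $\{0\}\times Z$. For every sufficiently large $D$ and every compact interval $I$,*

$$\Big|\varphi(r\tau,z)-\sum_{h\le D}\varphi_h(z)r^h\tau^h\Big|\le Cr\max_{h\le D}|\varphi_h(z)|r^h \tag{3}$$

*for $\tau\in I$, $z\in Z$ and small $r>0$. In particular, if $I$ is nondegenerate, then $\max_{\tau\in I}|\varphi(r\tau,z)|$ and $\max_{h\le D}|\varphi_h(z)|r^h$ are uniformly comparable.*

*Proof.* It suffices to argue near one point of $Z$. The ideal of germs generated by all the $\varphi_h$ is generated by $\varphi_0,\dots,\varphi_D$ for some $D$. By Krull's intersection theorem, $\varphi=\sum_{h\le D}\varphi_h(z)u_h(t,z)$ with analytic germs $u_h$. Cauchy's estimates give $|\varphi_l|\le C^{l+1}\max_{h\le D}|\varphi_h|$ for all $l$. Summing over $l>D$ gives (3). $\diamond$

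We fix one $D$ that works for all the functions

$$\eta-\gamma,\qquad (V_i-V_{i'})(\gamma),\qquad \partial_jV_i(\gamma)-F_j[\gamma].$$

Here $\eta,\gamma$ are extremals of arbitrary phases, and $z$ consists of their initial positions, near $0$, and initial velocities, of norm at most $v_1$.

*Lacunary sequences.* Positive numbers $t_1,\dots,t_N$ are *lacunary* if $t_{l+1}\ge2t_l$ for all $l$.

**Lemma 2.** *Let $\Sigma\subseteq\mathbb R$. Suppose that, for every $t_0\in\Sigma$, neither $\Sigma-t_0$ nor $t_0-\Sigma$ contains $N$ lacunary numbers. Then $\Sigma$ has fewer than $4^{2N}$ points.*

*Proof.* Suppose that $A_0\subseteq\Sigma$ has $4^{2N}$ points. For $l<2N$, divide the convex hull of $A_l$ into four equal intervals, and let $A_{l+1}$ be the part of $A_l$ in a most populated one. Some endpoint $s_l$ of the hull is at distance at least $\frac12\operatorname{diam}A_l>0$ from that interval. If $t_0\in A_{2N}$, then $|s_l-t_0|\ge2|s_{l+1}-t_0|$. At least $N$ of the $s_l$ lie on one side of $t_0$, a contradiction. $\diamond$

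## 3 The main theorem

We consider data $\mathcal D=(M,g,\{X_\alpha\},\{n_\alpha\})$ such that

- (A1) $M$ is an analytic manifold and $g$ is an analytic Riemannian metric on $M$;
- (A2) $\{X_\alpha\}$ is a locally finite family of closed subsets of $M$, and every point of $M$ is the center of an analytic chart in which each $X_\alpha$ coincides near the origin with a finite, possibly empty, union of closed convex polyhedral cones;
- (A3) $n_\alpha$ is positive and analytic on a neighborhood of $X_\alpha$.

The *medium* is $X=\bigcup_\alpha X_\alpha$, and its *index* is $n(x)=\min\{n_\alpha(x):x\in X_\alpha\}$. We study the minimum time problem, with fixed endpoints, for

$$\dot x=u/n(x),\qquad |u|_g\le1,\qquad x\in X.$$

Isotropy means that all the pieces share the metric $g$. The $X_\alpha$ may have any dimension and may overlap, and $M\setminus X$ is an obstacle. Condition (A2) holds, for example, for the closed regions and faces cut out by analytic hypersurfaces with normal crossings.

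**Theorem 1.** *Assume (A1)–(A3), and let $Y\subseteq X$ be compact. There is an $N$ such that the domain of every time-optimal trajectory $\xi$ contained in $Y$ can be divided into at most $N$ intervals, on the interior of each of which*

1. *the set $\{\alpha:\xi(t)\in X_\alpha\}$ is constant;*
2. *for some $\alpha$, we have $n(\xi)=n_\alpha(\xi)$, and $\xi$ is a geodesic of the metric $n_\alpha^2g$ on an analytic submanifold contained in $X_\alpha$.*

*Each of these arcs extends analytically beyond its endpoints.*

Theorem 1 follows from a local statement.

**Theorem 2.** *For every orthant problem and speed bound $v$, there are $\delta>0$ and $N$ such that every ray $q:[0,T]\to O$ with $T\le\delta$ and $|q|\le\delta$ has at most $N$ switching times.*

*Proof of Theorem 1.* An optimal $\xi$ satisfies $n(\xi)|\dot\xi|_g=1$ a.e. and minimizes $\int n(\xi)|\dot\xi|_g\,dt$. Following Maupertuis and Jacobi, reparametrize it as a curve $q$ with $|\dot q|_g=n(q)$. The inequality $\frac12|u|_g^2+\frac12n^2\ge n|u|_g$ is an equality along $q$. Hence $q$ minimizes (1) with $V=n^2/2$.

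In a chart as in (A2), choose a complete simplicial fan such that every $X_\alpha$ is locally a union of its cones. Let $\Lambda$ be the linear map sending $e_1,\dots,e_m$ to generators of the edges of the fan. Take $\Lambda^*g$ as the bilinear form. Take one phase $(\sigma,\frac12n_\alpha^2\circ\Lambda)$ for each $\alpha$ and each cone $\sigma$ of the fan lying in $X_\alpha$. This is an orthant problem, and $\Lambda$ is a bi-Lipschitz map from $O$ onto $X$ near $0$.

Cover $Y$ by finitely many star-shaped neighborhoods in which Theorem 2 applies. Any two points of one of them can be joined in bounded time, so optimal trajectories in $Y$ have bounded duration. By the Lebesgue number lemma, each of them splits into boundedly many pieces to which Theorem 2 applies. Between switching times, $q$ is an extremal with $|\dot q|_g=n_\alpha(q)$, that is, a reparametrized geodesic of $n_\alpha^2g$ on an open face. $\diamond$

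*Remark 1.* Theorem 2 also applies to finite simplicial complexes whose closed simplices carry analytic Riemannian metrics that agree on common faces. Subdivide so that a given point is a vertex. The Taylor series of each coefficient $g_{jl}$ on the various orthants are then compatible, and they define one convergent series on $\mathbb R^m$.

## 4 Frames and their limits

In this section and the next we prove Theorem 2. The orthant problem and $v$ are fixed.

*Frames.* For a phase $o$, let $\mathcal I_o=\{i:\sigma_i\supseteq\sigma_o\}$. A *type* is a pair $(o,J)$ with $o\in J\subseteq\mathcal I_o$. Given a type, we write

$$\sigma=\sigma_o,\qquad \Pi=\Pi_\sigma,\qquad K_i=O_i+\mathbb R^\sigma,\qquad K_J=\bigcup_{i\in J}K_i,\qquad K_*=\bigcup_{i\in\mathcal I_o}K_i .$$

A *frame at time $r$* is a quadruple $(q,r,\gamma,\rho)$, where $q:[0,T]\to O$ is a ray, $r,\rho>0$, and $\gamma$ is an $o$-extremal with $|\dot\gamma(0)|\le v_1$. Its rescaled curve and coefficients are

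$$\zeta(\tau)=\frac{(q-\gamma)(r\tau)}{\rho},\qquad c_i(\tau)=\frac{r^2}{\rho^2}(V_i-V_o)(\gamma(r\tau)),\qquad f_{ij}(\tau)=\frac{r^2}{\rho}\big(\partial_jV_i(\gamma)-F_j[\gamma]\big)(r\tau), \tag{4}$$

for $i\in\mathcal I_o$ and $j\in\sigma_i$. We write $f_i\cdot w=\sum_{j\in\sigma_i}f_{ij}w_j$. Notice that $c_o=0$ and $f_o=0$, and that a face of $i$ inherits its coefficients from $i$.

**Definition 3.** A frame has *quality $R\ge1$* for the type $(o,J)$ if

- (F1) $r,\rho,|\gamma(0)|\le R^{-2}$ and $rR\le T$,

and, on the interval $1/R\le\tau\le R$,

- (F2) $|\zeta|\le1$, and $|c_i|,|f_i|\le1$ for $i\in J$;
- (F3) $\gamma_j(r\tau)\ge R\rho$ for $j\in\sigma$;
- (F4) for each $i\in\mathcal I_o\setminus J$, either $c_i\ge R(1+|f_i|)$ throughout, or there is a $j\in\sigma_i\setminus\sigma$ with $f_{ij}\ge R$ throughout. $\diamond$

Condition (F3) says that the walls $x_j=0$, $j\in\sigma$, are far away. Condition (F4) says that a phase outside $J$ is either expensive, or becomes expensive very quickly away from one of its faces. The ray may still use such phases briefly, for instance to cut a corner.

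**Proposition 1.** *For every type there are $R$ and $N$ such that no ray has lacunary switching times $t_1,\dots,t_N$ together with a frame of quality $R$ at every $r\in[t_1,t_N]$.*

*Proof of Theorem 2.* Apply Proposition 1 with $\sigma_o=\emptyset$ and $J=\mathcal I$. If $\delta$ is small, then $\gamma=0$ and $\rho=R^{-2}$ give a frame of quality $R$ at every $r\le T/R$. So a lacunary sequence of switching times has fewer than $N+\log_2R+2$ terms. The same holds for all subarcs and their reversals, and Lemma 2 applies. $\diamond$

*Sequences of frames.* A sequence of frames is *stiff* if (F1), (F3) and (F4) hold with $R=R_k\to\infty$. It is *admissible* if, in addition, $\zeta$ and the $c_i,f_i$ with $i\in J$ remain bounded on each compact subset of $]0,\infty[$.

Replacing $\rho$ by $\mu\rho$ divides $\zeta$ and $f_i$ by $\mu$, and $c_i$ by $\mu^2$. Stiffness is preserved if $\mu$ is bounded. If $\mu\le1$, the constant $R$ in the inequalities of (F3) and (F4) improves to $R/\mu$. In particular, for any fixed $R$, an admissible sequence yields frames of quality $R$ at the same times, for all large $k$.

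*The rescaled action.* Taylor's formula gives

$$\tfrac12g(\gamma+z)(\dot\gamma+\dot z,\dot\gamma+\dot z)=\tfrac12g(\gamma)(\dot\gamma,\dot\gamma)+\frac d{dt}g(\gamma)(\dot\gamma,z)-F[\gamma]\cdot z+\tfrac12g(\gamma+z)(\dot z,\dot z)+O(|z|^2+|z||\dot z|).$$

Consider a stiff sequence, and put $z(t)=\rho w(t/r)$, with $w$ bounded and $\tau$ in a compact subset of $]0,\infty[$. By (F3), $\gamma+z\in O_i$ exactly when $i\in\mathcal I_o$ and $w\in K_i$. Up to a positive factor and terms fixed by the endpoints, the action therefore equals

$$\int\Big(\big(\tfrac12+o(1)\big)\|\dot w\|^2+W_*(\tau,w)+o(1)\Big)d\tau,\qquad W_*=\min\{c_i+f_i\cdot w:\ i\in\mathcal I_o,\ w\in K_i\}. \tag{5}$$

Given $i\in\mathcal I_o$, delete successively the indices $j$ supplied by the second alternative of (F4). Stop at a face $i^\flat$ that belongs to $J$ or satisfies the first alternative, and let $S_i$ be the set of deleted indices. Along a subsequence, $i^\flat$ and $S_i$ do not depend on $k$. Define

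$$U_i=\sum_{j\in S_i}f_{ij}w_j\ \text{ if } i^\flat\in J,\qquad U_i=c_i+\sum_{j\in S_i}f_{ij}w_j\ \text{ otherwise},$$

and $U=\min\{U_i:w\in K_i\}$. The function $U$ is nonnegative and vanishes on $K_J$. It does not depend on the $w_j$ with $j\in\sigma$, and is nondecreasing in the other coordinates. If the coefficients of the phases in $J$ are bounded, then for bounded $w$ and large $k$,

$$\tfrac12U_i-C\le c_i+f_i\cdot w\le2U_i+C\ \text{ on }K_i,\qquad \operatorname{dist}(w,K_J)\le CU/R, \tag{6}$$

where $R$ is the constant in (F4).

Put $A_I(w)=\int_I(|\dot w|^2+U)\,d\tau$. If $\zeta$ and $w$ are bounded and agree at the ends of $I$, minimality of $q$ gives

$$A_I(\zeta)\le C\big(A_I(w)+|I|\big). \tag{7}$$

Two curves $w^0,w^1$ in $K_*$ can be *glued* on an interval $I$. On the first half of $I$, interpolate linearly from $w^0(\tau)$ to the coordinatewise minimum of $w^0(\tau)$ and $w^1(\tau)$. On the second half, interpolate from this minimum to $w^1(\tau)$. The result $w$ lies in $K_*$, and the monotonicity of $U$ gives

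$$A_I(w)\le C\Big(A_I(w^0)+A_I(w^1)+|I|^{-1}\max_I|w^0-w^1|^2\Big). \tag{8}$$

**Lemma 3.** *Consider a stiff sequence, intervals $[a,b]$ converging to a nondegenerate compact interval $I\subset\,]0,\infty[$, and positive numbers $\theta\to0$. Assume that on $[a,b]$ the bounds (F2) hold, and that the inequalities in (F4) hold with $\theta^{-3}$ in place of $R$. Then, along a subsequence:*

1. *the $c_i,f_i$ with $i\in J$ converge to polynomials of degree at most $D$;*
2. *the restriction of $\zeta$ to $[a+\theta,b-\theta]$ is bounded in $H^1$ and converges uniformly to a curve in $K_J$;*
3. *on compact subintervals of the interior of $I$, the limit curve minimizes*

$$\int\Big(\tfrac12\|\dot w\|^2+W(\tau,w)\Big)d\tau,\qquad W=\min\{c_i+f_i\cdot w:\ i\in J,\ w\in K_i\}, \tag{9}$$

*formed with the limit coefficients, among curves in $K_J$ with the same endpoints.*

*Proof.* Statement 1 follows from Lemma 1.

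Let $\phi(h)=A_{[a+h,b-h]}(\zeta)$. For $0\le h<h'\le\theta/2$, glue $\zeta$ to the zero curve in the two layers between depths $h$ and $h'$. By (7) and (8),

$$\phi(h')\le C\big(\phi(h)-\phi(h')+(h'-h)^{-1}\big).$$

So $\phi(h')\le\vartheta\phi(h)+(h'-h)^{-1}$ for a constant $\vartheta<1$. Iterating along $h_l=\beta^l\theta/2$, where $\vartheta<\beta<1$, gives $\phi(\theta/2)\le C/\theta$. This is the usual hole-filling argument.

Each of the two layers between depths $\theta/2$ and $\theta$ therefore contains an interval of length $\theta^2$ on which $A(\zeta)\le C$. On that interval $\zeta$ oscillates by at most $C\theta$, and $U\le C\theta^{-2}$ somewhere. By (6), $\zeta$ stays there within $C\theta$ of one point of $K_J$. Glue $\zeta$ to these two constant points, and join the points through $0$ inside $K_J$. By (7) and (8), $\phi(\theta)\le C$. This gives the $H^1$ bound and a uniform limit $\bar\zeta$, which lies in $K_J$ by (6).

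We next check that the functionals (5) are lower semicontinuous along this convergence. Suppose $w^k\in K_i$ converge to $w\in K_J$. Then $c_i+f_i\cdot w^k\to\infty$, unless $i^\flat\in J$ and $w\in K_{i^\flat}$. In that case the lower limit is at least $W(\tau,w)$. So Fatou's lemma applies to the potential term. For the kinetic term, let $E$ be a compact set of times on which $\sigma'=\sigma\cup\{j:\bar\zeta_j\ne0\}$ is constant. For large $k$ we have $\|\dot\zeta\|\ge\|\Pi_{\sigma'}\dot\zeta\|$ a.e. on $E$, and $\Pi_{\sigma'}\dot\zeta$ converges weakly to $\dot{\bar\zeta}$ in $L^2(E)$. Exhaustion by such sets proves the claim.

Finally, let $w$ be an $H^1$ curve in $K_J$ that equals $\bar\zeta$ outside a compact interval $I'$ interior to $I$. Divide two small intervals adjacent to $I'$ into $L$ equal parts each. Along a subsequence, choose on each side a part where $A(\zeta)+A(\bar\zeta)\le C/L$, and glue $\zeta$ to $w$ there. The gluing costs at most $C/L+o(1)$, and $W_*\le W+o(1)$ along $w$. By minimality and lower semicontinuity, the value of (9) on $I'$ for $\bar\zeta$ exceeds that for $w$ by at most $C/L$. Now let $L\to\infty$. $\diamond$

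*Limits.* By Lemma 3 and diagonalization, every admissible sequence has a subsequence converging to a *limit*. A limit consists of polynomials $c_i,f_i$ for $i\in J$, and of a curve $\zeta:\,]0,\infty[\,\to K_J$ that minimizes (9) on compact intervals.

Let $i=i(\tau)$ be any measurable choice of a phase realizing $W(\tau,\zeta(\tau))$. Variations in the direction $e_j$, with $i(\cdot)$ held fixed, give

$$\frac d{d\tau}\langle\dot\zeta,e_j\rangle=f_{ij}\quad\text{on } ]0,\infty[ \text{ if } j\in\sigma,\ \text{ and on }\{\zeta_j>0\}\text{ otherwise}. \tag{10}$$

Reparametrizations of the pair $(\zeta,i)$ give the du Bois-Reymond identity

$$\frac d{d\tau}\Big(\tfrac12\|\dot\zeta\|^2-W\Big)=-\dot c_i-\dot f_i\cdot\zeta. \tag{11}$$

Both hold in the sense of distributions. If all the coefficients vanish, it follows that $\|\dot\zeta\|$, $\Pi\dot\zeta$ and $\|\dot\zeta-\Pi\dot\zeta\|$ are constant.

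The next lemma allows us to pass to finer amplitudes.

**Lemma 4.** *Consider an admissible sequence and a nondegenerate compact interval $I_0\subset\,]0,\infty[$. Let*

$$\mu=\max_{I_0}\Big(|\zeta|+\sum_{i\in J}\big(|f_i|+|c_i|^{1/2}\big)\Big).$$

*Then $|\zeta|\le C\mu$ on each compact subset of $]0,\infty[$, for large $k$. If $\mu>0$, the sequence remains admissible when $\rho$ is replaced by $\mu\rho$. If every $r$ is a switching time, then $\mu>0$ for large $k$.*

*Proof.* We may assume that the frames have qualities $R\to\infty$: multiplying $\rho$ by a slowly growing factor achieves this and does not affect the assertions.

Suppose that, along a subsequence, $M^*=\max_{I_1}|\zeta|>k\mu$ for some compact interval $I_1\supseteq I_0$. Let $[a,b]\subset\,]0,\infty[$ contain $I_1$ in its interior, and put

$$M(h)=\max_{[a+h,b-h]}|\zeta|\le1,\qquad h_0=0,\qquad h_{l+1}=h_l+\big(M(h_l)/R\big)^{1/3}.$$

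As long as $M(h_{l+1})\le M(h_l)/2$, we have $h_{l+2}\le CR^{-1/3}$, so the intervals contain $I_1$. Since $M^*>0$, there is a first $l$ with $M(h_{l+1})>M(h_l)/2$.

Replace $\rho$ by $M(h_l)\rho$, and apply Lemma 3 on $[a+h_l,b-h_l]$ with $\theta=h_{l+1}-h_l$. The limit coefficients vanish, so the limit curve has constant speed. It vanishes on $I_0$, but its maximum is at least $1/2$. This contradiction proves the first assertion, and Lemma 1 then gives the second.

If $\mu=0$ and $k$ is large, then $q=\gamma$ near $r$. Moreover, each $c_i=c_{i^\flat}$ with $i\in\mathcal I_o$ is zero or positive near $\tau=1$. Together with (F3), this shows that $r$ is regular. $\diamond$

**Lemma 5.** *Consider a convergent admissible sequence and a phase $o'\in J$. Let $\gamma'$ be $o'$-extremals with $\gamma'(0)\to0$ and $|\dot\gamma'(0)|\le v_1$, and put $\Delta(\tau)=(\gamma'-\gamma)(r\tau)/\rho$. Suppose that $(\Delta(0),\dot\Delta(0))$ or $(\Delta(1),\Delta(2))$ is bounded.*

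*Then a subsequence of $\Delta$ converges in $C^2$ on compact sets to a curve in $\mathbb R^{\sigma_{o'}}$ satisfying $\langle\ddot\Delta,e_j\rangle=f_{o'j}$ for $j\in\sigma_{o'}$. The data (4) formed with $o'$ and $\gamma'$ are $\zeta'=\zeta-\Delta$ and, for all $i\in\mathcal I_{o'}$,*

$$c_i'=c_i+f_i\cdot\Delta-c_{o'}-f_{o'}\cdot\Delta+o(1),\qquad f'_{ij}=f_{ij}-\langle\ddot\Delta,e_j\rangle+o(1). \tag{12}$$

*If $o'=o$, the new sequence is admissible for $(o,J)$, and the limit of $\Delta$ is affine.*

*Proof.* By (2), for every $j$,

$$\frac{r^2}{\rho}\big(F_j[\gamma']-F_j[\gamma]\big)=g(\gamma')(\ddot\Delta,e_j)+O\big(r|\dot\Delta|+r^2|\Delta|\big).$$

For $j\in\sigma_{o'}$, the left side equals $f_{o'j}+O(r^2|\Delta|)$. With the given initial or boundary data, this bounds $\Delta$ in $C^2$ and yields the limit equation. The same identity and Taylor's formula give (12), from which the last assertion follows. $\diamond$

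For small $r$, the implicit function theorem provides an $o'$-extremal that passes through $\Pi_{\sigma_{o'}}q(r)$ at time $r$ and through $\Pi_{\sigma_{o'}}q(2r)$ at time $2r$, with initial speed at most $v_1$. We call it the *two-point fit*. Lemma 5 applies to it.

*The order of a limit.* A limit is *trivial* if its coefficients vanish and $\zeta$ takes values in $\mathbb R^\sigma$. In that case $\zeta$ is affine.

**Definition 4.** If some coefficient of a limit is nonzero, its *order* $\kappa$ is the largest of the numbers $1+\frac12\deg c_i$ and $2+\deg f_{ij}$, taken over the nonzero coefficients. A nontrivial limit with zero coefficients has order $0$ if $\zeta-\Pi\zeta$ is constant, and order $1$ otherwise. We write $\bar c_i$ for the coefficient of $\tau^{2\kappa-2}$ in $c_i$, and $\bar f_i$ for that of $\tau^{\kappa-2}$ in $f_i$. The limit is *homogeneous* if

$$c_i=\bar c_i\tau^{2\kappa-2},\qquad f_i=\bar f_i\tau^{\kappa-2},\qquad \zeta=\tau^\kappa Q$$

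for some vector $Q$. $\diamond$

Thus $\kappa\in\frac12\mathbb Z$ and $0\le\kappa\le D+2$.

**Lemma 6.** *Suppose that two admissible sequences of the same type, with the same rays and times, converge to nontrivial limits. Then there are $\mu>0$ and an affine curve $\Delta$ in $\mathbb R^\sigma$ such that the limits are related by*

$$\zeta'=\mu(\zeta-\Delta),\qquad f_i'=\mu f_i,\qquad c_i'=\mu^2(c_i+f_i\cdot\Delta). \tag{13}$$

*They have the same order, and $\bar c_i'=\mu^2\bar c_i$, $\bar f_i'=\mu\bar f_i$.*

*Proof.* We may assume that $\rho'\le\rho$. By Lemma 5, the frames $(q,r,\gamma',\rho)$ have a limit given by (13) with $\mu=1$, and this limit is nontrivial. Hence $\rho'/\rho$ cannot tend to $0$, and (13) follows. If some $f_i\ne0$, then $\kappa\ge2$ and $\deg(f_i\cdot\Delta)\le\kappa-1<2\kappa-2$. This gives the remaining assertions. $\diamond$

## 5 Homogeneous limits and the induction

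*Monotonicity.* Consider a nontrivial limit of order $\kappa\ge1$, and put $Q(s)=e^{-\kappa s}\zeta(e^s)$ and $\lambda=2\kappa-1$. An integration by parts turns (9), up to boundary terms, into

$$\int e^{\lambda s}\Big(\tfrac12\|Q'\|^2+P(s,Q)\Big)ds,$$

where $P=\min\{P_i:i\in J,\ Q\in K_i\}$ and

$$P_i(s,Q)=\tfrac12\kappa(1-\kappa)\|Q\|^2+e^{(2-2\kappa)s}c_i(e^s)+e^{(2-\kappa)s}f_i(e^s)\cdot Q .$$

Isotropy is essential here: $\langle Q,Q'\rangle$ is a total derivative because all the phases have the same kinetic energy. The du Bois-Reymond identity becomes

$$\frac d{ds}\Big(\tfrac12\|Q'\|^2-P\Big)=-\lambda\|Q'\|^2-\partial_sP_i . \tag{14}$$

**Lemma 7.** *For such a limit:*

1. *$Q$ is bounded on $[0,\infty[$, and $\int_0^\infty|Q'|^2ds<\infty$.*
2. *If $\zeta$ is a polynomial on some interval, its degree is at most $\kappa$.*
3. *Suppose that $c_i=\bar c_i\tau^{2\kappa-2}$ and $f_i=\bar f_i\tau^{\kappa-2}$, so that $P$ does not depend on $s$. Suppose also that $Q$ equals a constant $Q^-$ for $s\le0$, and that $\zeta$ is a polynomial for large $\tau$. Then $Q^+=\lim_{s\to\infty}Q(s)$ exists, and*

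$$P(Q^+)-P(Q^-)=\lambda\int_{\mathbb R}\|Q'\|^2ds. \tag{15}$$

*Moreover, in the last case $P(Q^-)$ lies in a finite set determined by $\kappa$ and the $\bar c_i,\bar f_i$.*

*Proof.* Let $b(\tau)$ be the essential supremum of $|\dot\zeta|$ on $[1,\tau]$. By (11), it is finite and

$$b^2\le C\tau^{2\kappa-2}+C\tau^{\kappa-2}(1+\tau b),$$

where the last term is absent if $\kappa<2$. So $b\le C\tau^{\kappa-1}$, and $Q$ is bounded. Then $P$ is bounded and $\partial_sP_i=O(e^{-s/2})$ for $s\ge0$. Integrating (14) proves 1.

For 2, restrict to a subinterval on which the set of nonzero coordinates of $\zeta$ is constant. By (10), $\ddot\zeta$ agrees on a set of positive measure with a linear function of one $f_i$. Since both are polynomials, they agree identically.

In 3, statement 2 shows that $Q\to Q^+$ and $Q'\to0$. By (14), $P(Q(s))$ tends to $P(Q^-)+\lambda\int\|Q'\|^2$. This number is at least $P(Q^+)$, by lower semicontinuity. Suppose it were larger. For large $s$, every $K_i$ that contains $Q(s)$ contains $Q^+$. On a distant interval of length $3$, we could therefore move linearly to $Q^+$, rest there for unit time, and return linearly. This would lower the action, so (15) holds.

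If $\kappa=1$, then $P(Q^-)$ is one of the $\bar c_i$. If $\kappa>1$, let $\sigma'=\sigma\cup\{j:Q_j^-\ne0\}$. For some $i$, equation (10) gives $\kappa(\kappa-1)\langle Q^-,e_j\rangle=\bar f_{ij}$ for all $j\in\sigma'$. So $i$ and $\sigma'$ determine $Q^-$. $\diamond$

*Elimination of a phase.* The following lemma drives the induction.

**Lemma 8.** *Let $\mathcal H$ be a nontrivial homogeneous limit of type $(o,J)$. There is a type $(o',J')$, with $J'\subsetneq J$, such that every admissible sequence converging to $\mathcal H$ yields, along a subsequence, an admissible sequence of type $(o',J')$ with the same rays and times.*

*Proof.* Write $\zeta=\tau^\kappa Q$ and $\sigma'=\sigma\cup\{j:Q_j\ne0\}$. Among the $i\in J$ with $\sigma_i\supseteq\sigma'$, choose one that minimizes $\bar c_i+\bar f_i\cdot Q$. Let $o'$ be its face with index set $\sigma'$. The coefficients of $o'$ are bounded, so $o'\in J$ by (F4).

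Let $\gamma'$ be the two-point fit for $o'$. By (10) and Lemma 5, $\Delta\to\zeta$. Hence $\zeta'\to0$. For $i\in J\cap\mathcal I_{o'}$, the new coefficients tend to $\bar c_i'\tau^{2\kappa-2}$ and $\bar f_i'\tau^{\kappa-2}$, where

$$\bar c_i'=\bar c_i+\bar f_i\cdot Q-\bar c_{o'}-\bar f_{o'}\cdot Q\ge0,\qquad \bar f'_{ij}=\bar f_{ij}-\kappa(\kappa-1)\langle Q,e_j\rangle .$$

If $\bar c_i'=0$, then the phase $i$ realizes $W$ along $\zeta$. Consider the variations $\zeta+\varepsilon\chi e_j$, where $j\in\sigma_i$ and $\chi\ge0$ has compact support. They stay in $K_i$ for $\varepsilon\ge0$, and for small $\varepsilon$ of both signs if $j\in\sigma'$. So $\bar f'_{ij}\ge0$, with equality if $j\in\sigma'$. Define

$$J'=\{i\in J\cap\mathcal I_{o'}:\ \bar c_i'=0,\ \bar f_i'=0\}.$$

Then $o'\in J'$. Replace $\rho$ by $\mu\rho$, where $\mu\to0$ so slowly that $\zeta'$ and the coefficients of the phases in $J'$ remain locally bounded. Conditions (F1) and (F3) hold with constants tending to infinity, because $Q_j>0$ for $j\in\sigma'\setminus\sigma$.

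We check (F4) for $i\in\mathcal I_{o'}\setminus J'$, writing $c_i',f_i'$ for the coefficients before the factor $\mu$ is applied.

- Let $i\in J$. If $\bar c_i'>0$, the factor $\mu$ produces the first alternative. Otherwise $\bar f'_{ij}>0$ for some $j\notin\sigma'$, and it produces the second.
- Let $i\notin J$ and $S_i\not\subseteq\sigma'$. Then $f'_{ij}\to\infty$ for $j\in S_i\setminus\sigma'$, by (12).
- Let $i\notin J$ and $S_i\subseteq\sigma'$. Then $\Delta_j$ is locally bounded away from $0$ for $j\in S_i$. It follows that $U_i(\tau,\Delta)\to\infty$ and $1+|f_i'|\le CU_i(\tau,\Delta)$. By (6) and (12), $1+|f_i'|\le Cc_i'$, and the factor $\mu$ produces the first alternative.

Finally, suppose that $J'=J$. Then $o\in J'$, so $\sigma'=\sigma$ and $Q\in\mathbb R^\sigma$. From $\bar f_o'=\bar f_o=0$ we get $\kappa(\kappa-1)Q=0$. Hence all the $\bar f_i$ vanish, and all the $\bar c_i$ equal $\bar c_o=0$. So $\mathcal H$ is trivial, a contradiction. $\diamond$

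*Proof of Proposition 1.* We use induction on the number of elements of $J$. Choose $R$ and $N$ that work for all types with fewer elements; if there are no such types, choose them arbitrarily.

Suppose that the proposition fails for $(o,J)$. For each $k$ there is then a ray with lacunary switching times $t_1,\dots,t_k$, and with a frame of quality $k$ at every time between $t_1$ and $t_k$. The switching times form a relatively closed set, so we may assume that $t_{l+1}$ is the first one in $[2t_l,\infty[$. Along a diagonal subsequence, each ratio $t_{l+1}/t_l$ converges in $[2,\infty]$.

We will prove the following statement.

> $(*)$ There are a nontrivial homogeneous limit $\mathcal H$ and a sequence of rays, each with an interval bounded by the first and last of $N$ lacunary switching times, with this property: for every choice of times $r$ in these intervals, some subsequence carries admissible frames at the times $r$ that converge to $\mathcal H$.

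This suffices. Indeed, let $(o',J')$ be given by Lemma 8. By the induction hypothesis, each interval contains a time $r$ at which there is no frame of quality $R$ for $(o',J')$. But $(*)$ and Lemma 8 produce such frames.

*Case 1: only finitely many of the limiting ratios are infinite.* Discarding the first few times, we may assume that $\tau_l=\lim_kt_l/t_1$ is finite for every $l$.

At the times $t_1$, take the two-point fit for $o$ as $\gamma$, and normalize $\rho$ as in Lemma 4. The resulting limit is not identically zero and satisfies $\Pi\zeta(1)=\Pi\zeta(2)=0$, so it is nontrivial. Let $\kappa$ be its order, $Q(s)=e^{-\kappa s}\zeta(e^s)$, and $s_l=\log\tau_l$. We claim that, for each fixed $L$,

$$\int_{s_l-L}^{s_{l+N}+L}|Q'|\,ds\to0\qquad\text{as }l\to\infty. \tag{16}$$

If $\kappa=0$, then $Q$ is constant. Let $\kappa\ge1$. On $]2t_l,t_{l+1}[$ the ray is an extremal, so by Lemma 1 the curve $\zeta$ is a polynomial on $[2\tau_l,\tau_{l+1}]$. By Lemma 7, on the corresponding interval $G_l=[s_l+\log2,s_{l+1}]$ the derivative $Q'$ is a linear combination of the functions $e^{(h-\kappa)s}$, where $h$ is an integer with $0\le h<\kappa$. Therefore

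$$\int_{G_l}|Q'|\le C\Big(\int_{G_l}|Q'|^2\Big)^{1/2},$$

with $C$ independent of $l$. For $|G_l|\le1$ this is the Cauchy–Schwarz inequality. Otherwise it follows from the equivalence of norms on a finite-dimensional, translation-invariant space of decaying exponentials. The part of the interval in (16) outside $G_l,\dots,G_{l+N-1}$ has bounded length. Since $Q'\in L^2(0,\infty)$, we obtain (16).

Take a sequence of indices $l$ along which $Q(s_l)\to Q^*$, and let

$$\mathcal H=\big(\bar c_i\tau^{2\kappa-2},\ \bar f_i\tau^{\kappa-2},\ \tau^\kappa Q^*\big).$$

These data are nontrivial if some coefficient is nonzero, or if $\kappa=0$. In the remaining case $\kappa=1$, and $\dot\zeta=Q+Q'$ has constant nonzero norm and satisfies $\Pi\dot\zeta=0$. So $Q^*\ne0$ and $\Pi Q^*=0$, and again $\mathcal H$ is nontrivial.

For each of the selected $l$, choose $k=k(l)$ so large that the frames at $t_1$ approximate their limit, and satisfy the stiffness inequalities, as accurately as needed on $[\tau_l/l,\,l\tau_{l+N}]$. By (16), for arbitrary $r\in[t_l,t_{l+N-1}]$ the frames $\big(q,r,\gamma,\rho\,(r/t_1)^\kappa\big)$ are admissible and converge to $\mathcal H$. This proves $(*)$.

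*Case 2: infinitely many of the limiting ratios are infinite.* Let $r_1<r_2<\cdots$ be the times $t_{l+1}$ for which $t_{l+1}/t_l\to\infty$. For each fixed $p$, we have $r_{p+1}/r_p\to\infty$. There is also a constant $B_p$ such that, for large $k$, the ray coincides on $[B_pr_p,r_{p+1}]$ with an extremal $\eta_p$. We continue $\eta_p$ to $t=0$.

Let $\gamma_p$ be the $o$-extremal with initial data $\Pi\eta_p(0)$, $\Pi\dot\eta_p(0)$. Write $[t^h]$ for a Taylor coefficient at $0$, taken to be zero unless $h\in\{0,\dots,D\}$. For $\nu\in\frac12\mathbb Z$, let $\alpha_{p,\nu}$ be the largest of the numbers

$$\big|[t^\nu](\eta_p-\gamma_p)\big|,\qquad \big|[t^{2\nu-2}](V_i-V_o)(\gamma_p)\big|^{1/2},\qquad \big|[t^{\nu-2}]\big(\partial_jV_i(\gamma_p)-F_j[\gamma_p]\big)\big|,$$

for $i\in J$ and $j\in\sigma_i$. Put $\rho_p(t)=\max_\nu\alpha_{p,\nu}t^\nu$.

*Claim.* Let $r\in[r_p,r_{p+1}]$ be any sequence of times. Along a subsequence, the frames $(q,r,\gamma_p,\rho_p(r))$ are admissible and converge to a nontrivial limit. Its order is the largest *active* exponent, that is, the largest $\nu$ with $\lim\alpha_{p,\nu}r^\nu/\rho_p(r)>0$.

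To prove this, pass to a subsequence for which $q(r\tau)=\eta_p(r\tau)$ on a fixed interval $I_0$. Let $(q,r,\tilde\gamma,\tilde\rho)$ be the given frames of quality $k$. By Lemma 1,

$$|(\eta_p-\tilde\gamma)(0)|+r\,|(\dot\eta_p-\dot{\tilde\gamma})(0)|\le C\tilde\rho .$$

Applying $\Pi$ and Lemma 5, we see that the frames $(q,r,\gamma_p,\tilde\rho)$ are admissible. For these frames, the number $\mu$ of Lemma 4 is comparable to $\rho_p(r)/\tilde\rho$, by Lemma 1. Taking $r=r_{p+1}$, which is a switching time, we find that $\rho_p\not\equiv0$ for large $k$. Lemma 4 now gives admissibility.

On $I_0$ the limit curve is a polynomial $\pi$ with $\Pi\pi(0)=\Pi\dot\pi(0)=0$. If the limit were trivial, $\pi$ would vanish and no exponent would be active, which is impossible. If some coefficient is nonzero, the assertion about the order follows from Lemma 7(2). Otherwise $\pi$ is affine, and it is nonconstant exactly when the order is $1$. This proves the Claim.

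Take a diagonal subsequence along which these frames converge at $r_p$ and at $r_{p+1}$, for every $p$. By Lemma 6, the order $\kappa_p$ at $r_p$ is the same for $\gamma_{p-1}$ and for $\gamma_p$. When $r/r_p\to\infty$, no exponent smaller than $\kappa_p$ is active. So $\kappa_p$ is nondecreasing, and equals a constant $\kappa$ for all large $p$. We consider only such $p$.

If $r/r_p\to\infty$ and $r\le r_{p+1}$, then $\kappa$ is the only active exponent. The limit coefficients are then $\bar c_i\tau^{2\kappa-2}$ and $\bar f_i\tau^{\kappa-2}$, and

$$\zeta=\tau^\kappa Q_p\qquad\text{for }\tau<\lim r_{p+1}/r .$$

The data $\bar c_i,\bar f_i,Q_p$ are limits of Taylor coefficients divided by $\alpha_{p,\kappa}$ or by its square, so they do not depend on the sequence $r$. Up to a positive scaling, they are also the terms of top order of the limit at $r_p$ formed with $\gamma_p$.

The limit at $r_{p+1}$ formed with $\gamma_p$ is a polynomial for large $\tau$. Let $Q_p^+$ be the coefficient of $\tau^\kappa$ in this polynomial. Lemma 6 compares this limit with the one formed with $\gamma_{p+1}$. The affine curve $\Delta$ in (13) does not affect the coefficient of $\tau^\kappa$:

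- for $\kappa>1$ this is clear;
- for $\kappa=1$, the vector $\Pi\dot\zeta$ is constant by (10) and vanishes for both limits, so $\dot\Delta=0$;
- for $\kappa=0$, both limits are constant and satisfy $\Pi\zeta=0$, so $\Delta=0$.

Multiplying the functions $\rho_p$ successively by positive constants, we may therefore assume that $\bar c_i,\bar f_i$ do not depend on $p$, and that $Q_{p+1}=Q_p^+$.

If $\kappa\ge1$, Lemma 7(3) shows that $P(Q_p)$ is nondecreasing in $p$ and takes finitely many values. Hence the integral in (15) vanishes for all $p\ge p_0$, for some $p_0$. For these $p$, the limit at $r_{p+1}$ formed with $\gamma_p$ is one and the same nontrivial homogeneous limit $\mathcal H$. If $\kappa=0$, this conclusion is immediate.

Now let $r\in[r_{p_0+1},r_{p_0+N}]$. Along a subsequence there is a $p\ge p_0$ for which one of two things happens. If $r/r_{p+1}$ has a finite positive limit, use the frames $\big(q,r,\gamma_p,\rho_p(r_{p+1})(r/r_{p+1})^\kappa\big)$. If $r/r_p$ and $r_{p+1}/r$ both tend to infinity, use the frames of the Claim. In both cases the limit is $\mathcal H$. This proves $(*)$, and completes the proofs of Proposition 1 and of Theorems 1 and 2. $\diamond$

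## 6 Snell's law and the minimum time function

The finiteness assumption of the hybrid maximum principle is now automatically satisfied for Fermat's problem under (A1)–(A3).

**Corollary 1.** *Let $\xi$ and $N$ be as in Theorem 1, and put $\omega=n(\xi)^2g(\dot\xi,\cdot)$. Then:*

1. *$\omega$ is bounded, is analytic except at fewer than $N$ interior times, and has one-sided limits at those times.*
2. *At all other interior times, $\omega\cdot\dot\xi=\max\{\omega\cdot u/n(\xi):|u|_g\le1\}=1$.*
3. *Let $t_0$ be an interior time. Suppose that, in an analytic chart near $\xi(t_0)$, every $X_\alpha$ is locally invariant under translation along a vector $e$. Then $\omega\cdot e$ is continuous at $t_0$, and on the arcs adjacent to $t_0$,*

$$\frac d{dt}(\omega\cdot e)=\tfrac12\,\partial_e(n_\alpha^2g)(\dot\xi,\dot\xi),$$

*where $\alpha$ is the index assigned to the arc by Theorem 1.*

*Proof.* The first two statements follow from Theorem 1 and the identity $n(\xi)|\dot\xi|_g=1$. For the third, let $\chi$ be smooth and supported near $t_0$. The variation $\xi+\varepsilon\chi e$ keeps each arc in its set $X_\alpha$. The sum of the $n_\alpha^2g$-lengths of the varied arcs is therefore minimal at $\varepsilon=0$. Differentiation gives the displayed equation in the sense of distributions, with a bounded right-hand side. $\diamond$

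Thus the jump of $\omega$ annihilates the tangent space of the interface or edge at which it occurs. At a transversal crossing of a smooth interface this is Snell's law, $n_+\sin\theta_+=n_-\sin\theta_-$.

Let $d(x,y)$ denote the minimum time from $x$ to $y$.

**Corollary 2.** *Assume (A1)–(A3). If $X$ is connected and the closed $d$-balls are compact, then $d$ is subanalytic. In particular, if a compact connected subset of an analytic Riemannian manifold is locally polyhedral in analytic coordinates, then its inner distance is subanalytic.*

*Proof.* By (A2), $d$ is finite and continuous. The velocity sets are convex and depend upper semicontinuously on $x$, so optimal trajectories exist. Those that join points of a given compact subanalytic set $Y\subseteq X$ remain in one compact set.

Fix a small $\varepsilon>0$. The proof of Theorem 1 gives an integer $N'$ and finitely many compact simplices $S\subseteq X_\alpha$, in analytic charts, such that each of these trajectories consists of at most $N'$ *segments*. By a segment we mean a geodesic of $n_\alpha^2g$ on the affine span of some $S$, contained in $S$ and of length at most $\varepsilon$.

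Let $G$ be the set of triples $(x,y,L)$ formed by the endpoints and the length of a segment, constant segments included. Geodesic flows are analytic, and bounded subanalytic sets are stable under Boolean operations and projections [17]. So $G$ is subanalytic. For $x,y\in Y$,

$$d(x,y)=\min\Big\{\sum_{l=1}^{N'}L_l:\ x_0=x,\ x_{N'}=y,\ (x_{l-1},x_l,L_l)\in G\Big\}.$$

Indeed, every such sum is at least $d(x,y)$, because $n\le n_\alpha$ on $X_\alpha$, and an optimal trajectory gives equality. The right-hand side is subanalytic. The last assertion is the case $n\equiv1$. $\diamond$

## 7 Two examples

*Extremals with arbitrarily many refractions.* In the Euclidean strip $|y|\le1$, let $n(x,y)^2=4-2|y|$. Assumptions (A1)–(A3) hold. In the parametrization of §3, the extremals satisfy

$$\ddot x=0,\qquad \ddot y=-\operatorname{sign}y,\qquad \dot x^2+\dot y^2=4-2|y|.$$

One that leaves the $x$ axis with $\dot y=\varepsilon$ crosses it again every $2\varepsilon$ units of the parameter, and obeys Snell's law each time. So the bound of Theorem 1 cannot be deduced from the maximum principle alone.

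*Infinitely many refractions at one plane.* On $\mathbb R^3$, with coordinates $(a,b,y)$, put $u=4(a+b)$. Give the half-spaces $y\ge0$ and $y\le0$ the Riemannian metrics

$$g_+=du^2+(da+du)^2+(dy-a\,du)^2,\qquad g_-=du^2+(db+du)^2+(dy+b\,du)^2 .$$

Travel time is length, and either metric may be used on the plane $y=0$. The coefficients are polynomial and the interface is flat, so only isotropy fails. Consider the vector fields

$$Z_+=(-1,\ 5/4,\ a),\qquad Z_-=(5/4,\ -1,\ -b),$$

which form a two-fold singularity of the kind studied by Teixeira [18]. A vector of $g_\pm$-length at most $1$ has $du\le1$, with equality only for $Z_\pm$.

Let $A=(1,-2,0)$. Since $u(A)=-4$, a trajectory from $A$ to the origin takes time at least $4$. It takes exactly this time only if, at almost every instant, it follows $Z_+$ in $y\ge0$ or $Z_-$ in $y\le0$.

Starting from $A$, the field $Z_+$ returns to the plane after time $2$, at the point $(-1,\frac12,0)$. From there, $Z_-$ returns after time $1$, at the point $(\frac14,-\frac12,0)=A/4$. The pattern then repeats, with durations divided by $4$. At each of these points both fields cross the plane in the same direction, so the continuation is unique. The trajectory reaches the origin at time $3(1+\frac14+\frac1{16}+\cdots)=4$. It is therefore the only optimal trajectory from $A$ to the origin, and it crosses the plane $y=0$ transversally infinitely many times.
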